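# Quantum Intersection of Changing Sets that Share a Persistent Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the search for a common member of two sets of $n$-bit patterns that an adversary rewrites after every query. Assuming that some pattern stays in both sets throughout, we find a current member of the intersection with $O(\sqrt N)$ quantum queries, where $N=2^n$. This is optimal. In particular, the quadratic speedup of search survives independent false positives at any constant rate below 1, provided that there are no false negatives. When a single persistent pattern is the only common one, we show that the complexity with $a$ qubits besides the query registers is $\sqrt N+N/2^{a/2}$, up to factors polynomial in $n$.

## I. INTRODUCTION

An associative memory holds a set $M$ of $n$-bit patterns. A partial or faulty input defines a set $K$ of candidates, and recall is the task of producing a member of $K\cap M$. Salman, Even, and Baram [SEB] represent both sets by quantum oracles and solve this task by alternating two Grover iterators. They motivate the method by sets that change at different rates. In their model a pattern is stored or deleted in one operation, while a recall may take about $\sqrt N$ operations. Their analysis nevertheless holds both sets fixed during a recall. We ask whether the speedup survives when the sets keep changing.

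The known evidence is discouraging. A query to a set that has since changed cannot be uncomputed. A randomly changing oracle also acts as noise, and several kinds of oracle noise at a constant rate force $\Omega(N)$ queries [RS08, Ros23, BKS23].

We show that the full speedup survives arbitrary changes, as long as one common pattern is left in place. More generally, for $\ell$ changing sets that share $r\le N/2$ persistent patterns, the query complexity is $\Theta(\ell\sqrt{N/r})$ (Theorems 1 and 2). The price is space. For two sets whose only common pattern is persistent, a constant number of additional qubits allows no polynomial speedup. With $n+2$ additional qubits the speedup is restored up to a factor $O(n)$, and with $O(n^2)$ it is restored in full (Theorems 3–5).

The algorithm keeps a stack of patterns in superposition. It pushes a new pattern with small amplitude, tests the top entry, and discards that entry if the test fails.

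### A. Changing Sets

The oracle of a set $S\subseteq\{0,1\}^n$ with indicator function $f_S$ is
$$O_S|y\rangle|b\rangle=|y\rangle|b\oplus f_S(y)\rangle. \tag{1}$$

An unknown set $X$ of *persistent* patterns is fixed in advance, and a bound $|X|\ge r\ge1$ is known. Step $t$ of a computation has two parts.

1. An adversary chooses sets $S_t^1,\dots,S_t^\ell$, each containing $X$. It knows the algorithm, the oracles queried so far, and all measurement results so far. It does not know random choices on which the algorithm has not yet acted.
2. The algorithm either applies the oracle of one of these sets once, or stops and outputs a pattern. The output is correct if it belongs to $C_t=\bigcap_jS_t^j$.

The set to be queried is chosen classically, and the algorithm's own operations are noiseless. Query complexity refers to success probability $2/3$. We call the intersection *steady* if $C_t=X$ for all $t$. Even then, almost all of each set may be replaced in every step.

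### B. The Alternating Iterator

With the answer qubit in the state $|-\rangle$, Eq. 1 gives the phase oracle $I_S$. Let $|s\rangle$ be the uniform superposition of all patterns. Grover's iterator is $Q_S=(2|s\rangle\langle s|-I)I_S$ [Gro96]. For fixed sparse sets, about $\frac\pi8\sqrt{N/|K\cap M|}$ applications of $Q_MQ_K$ to $|s\rangle$ produce a member of $K\cap M$ [SEB, SB12, Tul12]. This method uses no qubits besides the query registers.

## II. ANALYZING A QUERY TO A RANDOMLY CHANGING SET

All our lower bounds use the following *random instance*. Let $X=\{x\}$ with $x$ uniformly distributed. In each step, omit every other pattern from exactly one of the $\ell$ sets, chosen uniformly and independently. The intersection is steady.

Whichever set is queried, it contains $x$ and omits each other pattern independently with probability $\gamma=1/\ell$. For any $0<\gamma\le1$ we call this the *$\gamma$-noisy oracle*. It is a search oracle with false positive rate $1-\gamma$ and no false negatives.

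Define
$$P_+=I\otimes|+\rangle\langle+|,\qquad P_y=|y\rangle\langle y|\otimes|-\rangle\langle-|. \tag{2}$$
A query followed by a NOT on the answer qubit equals
$$P_++\sum_yz_yP_y,\qquad z_y=\begin{cases}+1,&y\in S\\-1,&y\notin S.\end{cases} \tag{3}$$
For two sets, the signs $z_y$ with $y\ne x$ are independent and unbiased. Averaging over them gives the channel
$$\rho\mapsto(P_++P_x)\rho(P_++P_x)+\sum_{y\ne x}P_y\rho P_y. \tag{4}$$

With the answer qubit in $|-\rangle$, every query is therefore a complete measurement of the pattern register. The only coherence left between these subspaces is that between the persistent pattern and an idle query. Our algorithm is built on this coherence.

## III. INTERSECTION OF CHANGING SETS

### 1. Using an Intersection Oracle

For fixed sets one can compute $f_K$ into an ancilla, query $M$, and erase the ancilla with another query to $K$. If $K$ changes in between, the ancilla remains entangled with the pattern. Theorem 4 will show that no repair with a constant number of ancillas gives a polynomial speedup.

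### 2. Using a Quantum Stack

The stack has an orthonormal basis indexed by finite words $w$ whose letters are patterns. The leftmost letter is the top, and $\varnothing$ is the empty word. Define
$$L_y|w\rangle=|yw\rangle,\qquad L=\frac1{\sqrt N}\sum_yL_y. \tag{5}$$
The isometry $L$ pushes $|s\rangle$ onto the stack. The algorithm uses two operations.

**A move** makes no query. Attach a qubit in the state $|+\rangle$, apply $e^{\theta J}$ with
$$J=|1\rangle\langle0|\otimes L-|0\rangle\langle1|\otimes L^\dagger, \tag{6}$$
then measure the qubit and discard it. The operator $e^{\theta J}$ rotates $|0\rangle\otimes v$ toward $|1\rangle\otimes Lv$ by the angle $\theta$, and fixes $|1\rangle\otimes v$ when $L^\dagger v=0$. A move increases the depth by at most one, so only finitely many words occur.

**A test** against a set $S$ makes one query. Prepare the answer qubit in $|0\rangle$ if the stack is nonempty and in $|+\rangle$ if it is empty. Apply $O_S$ to the top register and the answer qubit. If the stack is empty, the answer is still $|+\rangle$, and we rotate it to $|1\rangle$. All these controls are coherent.

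Now measure the answer. On result 1 the test *passes*. On result 0 it *fails*, and we measure and remove the top entry. The Kraus operators of the test are
$$A_S=I-\sum_{y\notin S}L_yL_y^\dagger\qquad\text{and}\qquad L_y^\dagger\quad(y\notin S). \tag{7}$$

In step $t$ we test against a uniformly chosen set $S_t$ among $S_t^1,\dots,S_t^\ell$. Conditioned on the past and on the adversary's choice, it satisfies
$$X\subseteq S_t\ \text{ always},\qquad \Pr(y\notin S_t)\ge\gamma\ \text{ for all }y\notin C_t, \tag{8}$$
with $\gamma=1/\ell$. This is the only property we use. It also holds for the $\gamma$-noisy oracle, with $C_t=X$.

**Algorithm 1** *Intersection of Changing Sets*

*Given: tests satisfying Eq. 8, an angle $\theta$, and an integer $T$*

1. Start with the empty stack. Privately choose $\tau$ uniformly from $\{1,\dots,T\}$.
2. In each step $t<\tau$, perform a test and then a move.
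3. In step $\tau$, measure the stack and output its top entry. Report failure if it is empty.

No test can distinguish a word $w$ from the word $wx$, which has a persistent pattern added at the bottom. This is true even for $w=\varnothing$, because the empty stack passes. The amplitude of having $x$ at the bottom can therefore build up coherently while the entries above it are measured and discarded.

## IV. ANALYSIS OF THE STACK ALGORITHM

**Theorem 1** *Suppose that $|X|\ge r$, the tests satisfy Eq. 8, and $0<\theta\le1$. Then Alg. 1 makes fewer than $T$ queries, and the probability that it does not output a member of $C_\tau$ is at most*
$$\frac{2\sqrt{N/r}}{T\sin\theta}+\frac12\tan\frac\theta2+\frac\theta\gamma. \tag{9}$$

**Proof of Theorem 1** Since $\tau$ is private, we may analyze a run of all $T$ steps and inspect it at a random step. We write $\langle\cdot\rangle$ for expectation in the state averaged over all classical choices and outcomes. Let $E=|\varnothing\rangle\langle\varnothing|$. Let $p_t$ be the value of $\langle E\rangle$ just after test $t$, and let $q_t$ be the probability that test $t$ fails.

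*The stack is rarely empty.* Let $|X\rangle$ be the uniform superposition over $X$, and put $\epsilon=\langle s|X\rangle\ge\sqrt{r/N}$. Define the isometry that inserts $|X\rangle$ at the bottom, and an associated observable:
$$R|w\rangle=|w\rangle\otimes|X\rangle,\qquad W=R+R^\dagger. \tag{10}$$
Then $\|W\|\le2$, and initially $\langle W\rangle=0$. Checking empty and nonempty words separately gives
$$L_yR=RL_y,\qquad L_y^\dagger R=RL_y^\dagger+\langle y|X\rangle E. \tag{11}$$

If $y\notin S_t$, then $\langle y|X\rangle=0$. Hence every Kraus operator $F$ in Eq. 7 commutes with $R$, and
$$\sum_FF^\dagger RF=\sum_FF^\dagger FR=R.$$
A test therefore leaves $\langle W\rangle$ unchanged, whatever the adversary has chosen.

For a move, Eq. 11 gives $[W,L]=\epsilon E$ and $[W,L^\dagger]=-\epsilon E$, so
$$[W,J]=\epsilon\,\big(|1\rangle\langle0|+|0\rangle\langle1|\big)\otimes E. \tag{12}$$
Let the stack be in a unit vector $v$, and put $\psi_\alpha=e^{\alpha J}(|+\rangle\otimes v)$. Denote $v_0=\langle\varnothing|v\rangle$ and $v_1=\langle\varnothing|L^\dagger|v\rangle$. The amplitudes of $|0\rangle|\varnothing\rangle$ and $|1\rangle|\varnothing\rangle$ in $\psi_\alpha$ are $(v_0\cos\alpha-v_1\sin\alpha)/\sqrt2$ and $v_0/\sqrt2$. Consequently,
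$$\frac d{d\alpha}\langle\psi_\alpha|W|\psi_\alpha\rangle=\langle\psi_\alpha|[W,J]|\psi_\alpha\rangle=\epsilon\big(|v_0|^2\cos\alpha-\mathrm{Re}(\bar v_0v_1)\sin\alpha\big).$$
Integrate from $0$ to $\theta$ and use $|v_0v_1|\le1/2$. After averaging over $v$, a move changes $\langle W\rangle$ by
$$\Delta\langle W\rangle\ge\epsilon\sin\theta\left(\langle E\rangle-\frac12\tan\frac\theta2\right), \tag{13}$$
where $\langle E\rangle$ is taken before the move. The total change over $T$ steps is at most 2, which yields
$$\frac1T\sum_tp_t\le\frac2{\epsilon T\sin\theta}+\frac12\tan\frac\theta2. \tag{14}$$

*Tests rarely fail.* Let $D$ be the depth of the stack. The commutator
$$[D,J]=|1\rangle\langle0|\otimes L+|0\rangle\langle1|\otimes L^\dagger$$
has norm 1, so a move raises $\langle D\rangle$ by at most $\theta$. A test acts on the probabilities of words exactly as the corresponding classical procedure does. Thus test $t$ lowers $\langle D\rangle$ by $q_t$. The depth starts at zero and is nonnegative, hence
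$$\frac1T\sum_tq_t\le\theta. \tag{15}$$

*The output.* Suppose that $\tau=t$. An empty stack remains empty under a test, so the measured stack is empty with probability at most $p_t$. By Eq. 8, it has a top entry outside $C_t$ with probability at most $q_t/\gamma$. Averaging over $t$ and substituting Eq. 14 and Eq. 15 proves Eq. 9. $\square$

With the parameters
$$\theta=\frac\gamma8,\qquad T=\left\lceil\frac{128}\gamma\sqrt{\frac Nr}\right\rceil, \tag{16}$$
the three terms of Eq. 9 are at most $0.126$, $0.032$, and $0.125$. We record two consequences.

**Observation 1** *If $\ell$ changing sets share at least $r$ persistent patterns, a current member of their intersection is found with probability above $0.7$ using at most $128\,\ell\sqrt{N/r}$ queries.*

**Observation 2** *The solution of a $\gamma$-noisy oracle is found with probability above $0.7$ using at most $128\sqrt N/\gamma$ queries.*

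Observation 1 places no restriction on the sizes of the sets, and patterns may enter and leave the intersection freely.

## V. A CHANGING ASSOCIATIVE MEMORY

Let $M_t$ be the contents of the memory in step $t$, and let the candidate set $K$ be known. Assume that some member of $K$ remains stored throughout the recall. Any number of other patterns may be stored or deleted between queries.

The proof of Theorem 1 holds for any finite set of patterns, so we run Alg. 1 on $K$ with $\ell=1$. We use the query of step $\tau$ to check the output. The recall takes at most $\lceil128\sqrt{|K|}\rceil$ queries. With probability above $0.7$ it returns a member of $K$ that is stored at the moment of the last query. Otherwise it reports failure, so it never returns a spurious pattern.

For completion of $d$ missing bits, $|K|=2^d$. For correction of up to $d$ faulty bits, $|K|=\sum_{i\le d}\binom ni$. If the candidates are themselves given by a changing oracle, Observation 1 applies with $\ell=2$.

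## VI. ANALYSIS OF TIME AND SPACE

### A. Time Complexity Analysis

**Theorem 2** *An algorithm with $T$ queries to the $\gamma$-noisy oracle finds a uniformly random solution with probability at most $(1+2\gamma T)^2/N$. For $r\le N/2$, intersecting $\ell$ changing sets with $r$ persistent patterns requires $\Omega(\ell\sqrt{N/r})$ queries, even if the intersection is steady.*

**Proof of Theorem 2** We may assume that the algorithm is unitary until a final measurement $\{\Pi_y\}$. Consider a *reference run* with no persistent pattern, in which every sign in Eq. 3 independently has mean $1-2\gamma$. Let $\psi_t$ be its state before query $t$.

Fix $x$ and the signs of all other patterns. Let $\phi_t$ be the state of the true run, and let $\bar\psi_t$ be the vector $\psi_t$ averaged over the signs of $x$. These two vectors evolve by the same operators, except that each query multiplies the $P_x$ component of $\bar\psi_t$ by $1-2\gamma$. Their final values therefore satisfy
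$$\|\Pi_x\phi\|\le\|\Pi_x\bar\psi\|+2\gamma\sum_{t=1}^T\|P_x\bar\psi_t\|. \tag{17}$$
Take the root mean square over $x$ and the remaining signs. By convexity, replacing $\bar\psi$ by $\psi$ can only increase each term. The reference run does not depend on $x$, so each norm on the right has root mean square at most $1/\sqrt N$. This proves the first claim.

For the second claim, form $\lfloor N/r\rfloor\ge2$ groups of $r$ patterns and leave the remainder out of all sets. Apply the random instance to the groups. The same proof bounds the success probability by $(1+2T/\ell)^2/\lfloor N/r\rfloor$. $\square$

### B. Space Analysis

An algorithm has *workspace $a$* if its quantum memory at each query consists of the $n+1$ query qubits and $a$ further qubits. Its classical memory and its operations between queries are unrestricted.

#### 1. The Depth of the Stack

**Theorem 3** *Suppose that the tests satisfy Eq. 8 with $C_t=X$ for all $t$, and that $|X|=r$. With the parameters of Eq. 16, Alg. 1 can be run with a stack of depth $O(\log T)$, hence with workspace $O(n\log T)$, and success probability at least $2/3$.*

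**Proof of Theorem 3** Let $c(w)$ be the length of $w$ after deleting all entries above its highest persistent entry, with $c(w)=0$ if there is none. Define the diagonal operators $V=2^D$ and $V_0=2^c$.

If the top of a word lies outside $X$, a test halves $V$ with probability at least $\gamma$. On every other word $V=V_0$. A test thus preserves $\langle V_0\rangle$ and changes $\langle V\rangle$ to at most
$$(1-\gamma/2)\langle V\rangle+(\gamma/2)\langle V_0\rangle. \tag{18}$$

Let $L_X$ push $|X\rangle$. Then $[V,L]=LV$ and $[V_0,L]=\epsilon L_X(2V-V_0)$. During a move, write the state as $|0\rangle\psi^0+|1\rangle\psi^1$. Pushing doubles $V$, and $0\le2V-V_0\le2V$, so the Cauchy–Schwarz inequality gives
$$\left|\frac{d\langle V\rangle}{d\alpha}\right|\le\sqrt2\,\|V^{1/2}\psi^0\|\,\|V^{1/2}\psi^1\|\le\langle V\rangle,$$
$$\left|\frac{d\langle V_0\rangle}{d\alpha}\right|\le2\sqrt2\,\epsilon\,\|V^{1/2}\psi^0\|\,\|V^{1/2}\psi^1\|\le\sqrt2\,\epsilon\langle V\rangle. \tag{19}$$

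Suppose that $\langle V_0\rangle\le b$ and $\langle V\rangle\le3b$ at the start of a step. After the test, $\langle V\rangle\le(3-\gamma)b$. Throughout the move, $\langle V\rangle\le e^\theta(3-\gamma)b\le3b$, since $\theta\le\gamma/3$. By Eq. 19, both assumptions hold in the next step with $(1+5\epsilon\theta)b$ in place of $b$.

Starting from $b=1$, we obtain $\langle V\rangle\le3e^{5\epsilon\theta T}=O(1)$ at all times. The depth is therefore at least $d$ with probability $O(2^{-d})$. Now measure after each move whether the depth has reached $d$, and abort if it has. These measurements change the run by $O(T2^{-d/2})$ in trace norm, which is below $0.03$ for $d=2\log_2T+O(1)$. $\square$

#### 2. A Lower Bound for Small Workspace

**Theorem 4** *On the random instance with two sets, an algorithm with workspace $a$ and $T\ge1$ queries succeeds with probability at most*
$$\frac2N+8(\log_2T+2)^2\,\frac{2^{a/2}\,T}N. \tag{20}$$

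**Proof of Theorem 4** By Eq. 4, each query is a measurement with a hidden result. Call an outcome $P_y$ a *click*. In the true run, the operator for no click is $P_++P_x$. In the reference run it is $P_+$, and $x$ can click as well.

Refine the algorithm's operations so that each outcome has one Kraus operator. A *history* $h$ lists all outcomes, including the hidden ones, up to just before some query or up to the end. It determines unnormalized vectors $\psi_h$ in the reference run and $\psi_h^x$ in the true run.

*Checkpoints.* The *age* of a history ending before a query is one plus the number of queries since the last click, or since the start if there was none. The history is a *checkpoint* if its age $m$ is a power of two. Its *segment* consists of the next $m$ queries, and ends early with a click or with the end of the run. Every query belongs to exactly one segment. A run meets at most $T/m$ checkpoints of age $m$, so
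$$\sum_{\mathrm{age}(h)=m}m\|\psi_h\|^2\le T. \tag{21}$$

If the last click in $h$ was $y$, let $\mathcal S_h$ be the image of the range of $P_y$ under the subsequent Kraus operators of the reference run. If there was no click, let $\mathcal S_h$ be the span of $\psi_h$. This space does not depend on $x$ and has dimension at most $2^a$. At age 1 it contains $\psi^x_h$.

*One segment.* Fix a checkpoint $h$ of age $m$. For a vector $v$, let $G_iv$ be the direct sum of its images in the reference run over all continuations of $h$ that make $i$ queries without a click and end before the next query. Define $G_i^x$ likewise for the true run. Both maps are contractions. The possible first clicks are disjoint events, hence
$$\sum_{i<m}\sum_y\|P_yG_iv\|^2\le\|v\|^2. \tag{22}$$

Let $\lambda_h^x$ be the maximum of $\sum_{i<m}\|P_xG_iv\|^2$ over $v\in\mathcal S_h$ with $\|v\|\le1$. This maximum is at most the sum over an orthonormal basis of $\mathcal S_h$, so Eq. 22 gives
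$$\sum_x\lambda_h^x\le2^a. \tag{23}$$
The two no-click operators differ by $P_x$, so by induction $\|G_i^xv-G_iv\|\le\sum_{i'<i}\|P_xG_{i'}v\|$. For $v\in\mathcal S_h$ and $i<m$, it follows that
$$\|P_xG_i^xv\|\le\sqrt{m\lambda_h^x}\,\|v\|,\qquad\|G_m^xv-G_mv\|\le\sqrt{m\lambda_h^x}\,\|v\|. \tag{24}$$

Call $h$ *live for $x$* if $\|\psi_g^x\|\le2\|\psi_g\|$ for $g=h$ and for every earlier checkpoint $g$ on its path. At a checkpoint, write $\psi_h^x=v+\omega_h^x$ with $v\in\mathcal S_h$ and $\omega_h^x\perp\mathcal S_h$, and put
$$u_h^x=\|\omega_h^x\|+2\sqrt{m\lambda_h^x}\,\|\psi_h\|.$$
For live $h$ we have $\|v\|\le2\|\psi_h\|$, and Eq. 24 yields
$$\|P_xG_i^x\psi_h^x\|\le u_h^x\quad(i<m),\qquad\sum_{h'}\|\omega_{h'}^x\|^2\le(u_h^x)^2. \tag{25}$$
Here $h'$ ranges over the checkpoints of age $2m$ that immediately follow the segment. The second inequality holds because the component of $G_mv$ at $h'$ lies in $\mathcal S_{h'}$.

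*All segments.* Let $U_j^2=\mathbb E_x\sum_h(u_h^x)^2$, summed over live checkpoints of age $2^j$, and set $U_{-1}=0$. The triangle inequality together with Eq. 21, Eq. 23, and Eq. 25 gives $U_j\le U_{j-1}+2\sqrt{2^aT/N}$. Therefore
$$U_j\le2(j+1)\sqrt{2^aT/N}. \tag{26}$$

Stop both runs at the first checkpoint that is not live for $x$, and follow the overlap $\sum_h\langle\psi_h^x|\psi_h\rangle$. It starts at 1 and is preserved by the algorithm's operations. A query after a history $g$ subtracts exactly $\langle P_x\psi_g^x|P_x\psi_g\rangle$. By Eq. 25, the segment of a live checkpoint subtracts at most
$$u_h^x\Big(m\sum_{i<m}\|P_xG_i\psi_h\|^2\Big)^{1/2}$$
in absolute value. Let $\Lambda^x$ be the sum of these bounds. The Cauchy–Schwarz inequality, Eq. 21, Eq. 22, and Eq. 26 give
$$\mathbb E_x\Lambda^x\le\sum_{0\le j\le\log_2T}U_j\sqrt{T/N}\le(\log_2T+2)^2\,\frac{2^{a/2}T}N. \tag{27}$$

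*The success probability.* Summed over the stopped and the completed histories, both runs have total squared norm 1. Hence $\sum_h\|\psi_h^x-\psi_h\|^2\le2\Lambda^x$. At a stopped history, $\|\psi_h^x\|^2\le4\|\psi_h^x-\psi_h\|^2$. At a completed history, $\|\psi_h^x\|^2\le2\|\psi_h^x-\psi_h\|^2+2\|\psi_h\|^2$.

Counting every stopped history as a success, the true run succeeds with probability at most
$$8\Lambda^x+2\Pr(\text{the reference run outputs }x).$$
Averaging over $x$ proves Eq. 20. $\square$

In particular, any algorithm with constant workspace, including the alternating iterator, needs $\Omega(N/n^2)$ queries on this instance.

#### 3. A Stack with Two Entries

**Theorem 5** *Suppose that two changing sets have a steady intersection $\{x\}$. For every $a\ge0$, there is an algorithm with workspace $a$ that finds $x$ with probability at least $2/3$ using $O\big(n(\sqrt N+N/2^{a/2})\big)$ queries.*

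**Proof of Theorem 5** Let $k$ be a sufficiently large constant multiple of $n$. To *verify* a pattern, subject it to $k$ classical tests. The pattern $x$ always passes, and any other pattern passes with probability at most $2^{-k}$. For $a<2$, we verify all patterns in turn.

For $a\ge2$, divide the patterns into subcubes of size $B=2^{\min(n,a-2)}$. On each subcube run the following trial 20 times, with $L$ pushing the uniform superposition over the subcube, $\theta=1/2$, and $T_0=\lceil20\sqrt B\rceil$.

1. Start with the empty stack and choose $\tau$ uniformly from $\{1,\dots,T_0\}$.
2. Repeat for $\tau-1$ rounds: perform one move and $k$ tests, then measure whether the depth is 2. If it is, leave the loop.
3. Measure the top entry, if there is one. Verify it, and output it if it passes.

The depth never exceeds 2. The top entry occupies the query register, the lower entry $\log_2B$ qubits, and the depth two qubits. The workspace is thus at most $a$, and the total number of queries is $O(nN/\sqrt B)$, as claimed.

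Consider a trial on the subcube containing $x$, where $\epsilon=1/\sqrt B$. If a round starts in the span of $|\varnothing\rangle$ and $|x\rangle$, then after the move only the top entry can differ from $x$. Such an entry survives the tests with probability at most $2^{-k}$. In the analysis we may therefore project onto the span of $|\varnothing\rangle,|x\rangle,|xx\rangle$ after the tests of each round. This changes probabilities and $\langle W\rangle$ by $O(T_02^{-k/2})$ in total, which we make smaller than $10^{-3}$.

Let $\sigma_t$ be the probability that, at the start of round $t$, the stack is $|x\rangle$ or the loop has been left. In either case step 3 would output $x$.

We follow $\langle W\rangle$ on the unnormalized part of the state that is still in the loop. Tests preserve it. By Eq. 13, the move adds at least $\epsilon\sin\theta\,(0.87-\sigma_t)$. The word $xx$ then has probability at most $\frac12\epsilon^2\sigma_t\sin^2\theta$. Removing it lowers $\langle W\rangle$ by at most twice the square root of this probability. Summing over $T_0$ rounds,
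$$2+10^{-3}\ge\epsilon\sin\theta\sum_{t=1}^{T_0}\left(0.87-\sigma_t-\sqrt{2\sigma_t}\right). \tag{28}$$

If the average of $\sigma_t$ were below $0.1$, concavity of the square root would make the right side larger than $20\cdot0.47\cdot0.32>3$. Each trial therefore outputs $x$ with probability at least $0.09$, whatever happened earlier. Twenty trials succeed with probability above $0.8$. A wrong pattern is ever accepted with probability at most $20N2^{-k}<0.1$. $\square$

Theorems 2, 4, and 5 determine the complexity in this setting as $\sqrt N+N/2^{a/2}$, up to factors polynomial in $n$.

## VII. COMPARISON TO PREVIOUS WORK

The intersection algorithms of [SEB, SB12, Tul12] assume fixed sets. So do the recent algorithms that choose a constraint oracle at random [DLM26] or construct an exact oracle for the intersection [MZL26]. For fixed sparse sets, the alternating iterator has a much better constant than Alg. 1. For sets that change as in Sec. II with $\ell=2$, we know of no earlier algorithm that uses $o(N)$ queries.

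The closest positive result is that of Kravchenko, Nahimovs, and Rivosh [KNR15]. They show that Grover's algorithm tolerates one unreliable marked element if the other marked elements are reliable. In Theorem 1 all patterns but one may fluctuate, and they may do so adversarially. Høyer, Mosca, and de Wolf [HMW03] suppress false positives between rounds of amplification. Their method needs a unitary test and its inverse, which a changing oracle does not supply.

Other works simulate a clean oracle from a noisy one at a polynomial overhead, for skipped queries [LMP24] or for weak independent noise on each qubit [SC26]. Our noise is of a different kind, and our overhead is constant.

Regev and Schiff [RS08] show that search takes $\Omega(N)$ queries if the solution is independently missed with constant probability in each query. Some persistence assumption is therefore necessary. Rosmanis [Ros23] proves a similar bound for depolarizing noise.

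Buchholz, Kübler, and Schölkopf [BKS23] study oracles that mark each item independently in each query. They rule out a speedup when all marking probabilities lie in $[\eta,1-\eta]$ for a fixed $\eta>0$. The $\frac12$-noisy oracle is their channel with probabilities $(1,\frac12,\dots,\frac12)$. Observation 2 shows that the full quadratic speedup returns when the single best item is noiseless.

Several of our tools are borrowed. Eq. 11 is the standard relation between left and right creation operators on the full Fock space [VDN92]. Bounding the time spent in a subspace through a positive commutator is a classical technique [Put67]. Weak repeated probing of an object that either measures the probe or leaves it intact underlies interaction-free measurement [KWH+95]. The proof of Theorem 2 is the hybrid argument of [BBBV97], applied to averaged vectors in the manner of [RS08].

## VIII. A NUMERICAL EXAMPLE

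The following numbers are evaluations of the proved bounds. Take the random instance with two sets and $n=100$. Alg. 1 succeeds with probability above $70\%$ within $2^{58}$ queries, whereas a classical search needs on the order of $2^{100}$. By Theorem 4, an algorithm with $2^{58}$ queries and no workspace succeeds with probability below $10^{-8}$. With 40 qubits of workspace, its success probability is still below $0.7\%$.

## IX. CONCLUSIONS

A current member of the intersection of $\ell$ arbitrarily changing sets can be found with $\Theta(\ell\sqrt{N/r})$ queries, provided that $r\le N/2$ common patterns persist. The same algorithm allows an associative memory to recall during storage and deletion, as long as one matching pattern stays stored. It also preserves the quadratic speedup of search under false positives alone.

For two sets with a single steady common pattern, about one additional pattern register is both necessary and sufficient for this speedup, up to factors polynomial in $n$. We have not determined those factors, nor the space needed when other patterns enter and leave the intersection.
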